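# Tight Approximation Bounds for the Multi-Anchor Wirelength Problem in VLSI Placement

Claude

*Autonomous unpublished manuscript*

**Abstract** Analytical placers repeatedly minimize the Half-Perimeter Wire Length (HPWL) plus a penalty that pulls each cell toward one anchor. We study the nonconvex problem in which each cell has up to $q$ anchors and pays only for the nearest one. The penalty may be quadratic, linear or a hard constraint. As in the one-anchor problem, there is no non-overlap constraint. We give a randomized polynomial-time algorithm with expected approximation ratio $O(q)$. The ratio does not depend on the number of cells, the sizes of the nets or the size of the chip. We also prove that, for an absolute constant $c>0$ and every sufficiently large fixed $q$, approximation within $cq$ is NP-hard, even for two-pin nets. Hence the best possible ratio is $\Theta(q)$ unless $\mathrm{NP}=\mathrm{RP}$.

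**Keywords** VLSI · Global placement · Half-perimeter wirelength · Randomized rounding · Hardness of approximation

## 1 Introduction

Chen, Cui and Zhu [7] applied Nesterov's smoothing [22] and excessive gap techniques in 2014 to the problem

$$\min_{x\in[0,W]^V}\ \sum_{e\in E}\max_{u,v\in e}\{x_u-x_v\}+\lambda\|x-x^+\|_2^2, \tag{1.1}$$

where $(V,E)$ is a hypergraph of cells and nets, and $x^+$ is one coordinate of a legal placement. Their method treats the wirelength exactly and converges at the rate $O(1/k^2)$. The same problem with an $l_1$ penalty underlies the placers SimPL [15] and ComPLx [16].

Problem (1.1) is convex because a heuristic has already chosen the position that attracts each cell. A cell usually has several reasonable positions, such as the two sides of a blockage or its positions in several legalized solutions. This paper determines how much of that choice can be brought into the subproblem while keeping a guarantee.

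Let $\Omega=[0,W]\times[0,H]$ be the placement region, with integers $1\le H\le W$. For $z\in\Omega^V$, let $\mathrm{HPWL}_e(z)$ be the width plus the height of the bounding box of $\{z_v:v\in e\}$. The *$q$-anchor problem* is

$$\min_{z\in\Omega^V} f(z)=\sum_{e\in E}w_e\,\mathrm{HPWL}_e(z)+\sum_{v\in V}\lambda_v\min_{a\in S_v}\|z_v-a\|_p^p . \tag{1.2}$$

Here $p\in\{1,2\}$, the weights $w_e$ are positive integers, and $S_v\subseteq\Omega\cap\mathbb Z^2$ is a nonempty set of at most $q$ anchors. Each $\lambda_v$ is a nonnegative rational or $\infty$, and all numbers are written in binary. A cell with $\lambda_v=0$ is free, and a cell with $\lambda_v=\infty$ must occupy one of its anchors. For $q=1$, $p=2$, unit weights and a common $\lambda$, problem (1.2) splits into two copies of (1.1).

The closest earlier work is on metric labeling. For two-pin nets on a line, arbitrary costs on finitely many positions can be handled by a minimum cut [14]. For a general metric on $k$ labels, the algorithm of Kleinberg and Tardos [17], with the tree embedding of [10], has ratio $O(\log k)$. After discretization and the replacement of nets by stars, this gives the ratio $O(\max_e|e|\cdot\log N)$ for (1.2), where $N$ is the input size. For hypergraph labeling with lists, the loss of the natural relaxation does grow with the hyperedge size [21]. We know of no earlier ratio for (1.2) that depends on $q$ alone.

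On the negative side, Chuzhoy and Naor [9] ruled out constant ratios for metric labeling with lists in general metrics. Manokaran et al. [20] turned integrality gaps into Unique Games hardness, and Chen and Zhu [8] recently treated the related 0-extension problem. The earthmover distance on a planar grid is known to need logarithmic distortion in $L_1$; see [11]. These bounds are at most logarithmic in the number of labels, and they do not determine the dependence on the list size. Placement with fixed pins is also hard [13], but that hardness comes from cells competing for space, which does not occur in (1.2).

We prove two matching results.

* Problem (1.2) has a randomized polynomial-time algorithm whose expected cost is $O(q)$ times the optimum, for nets of any size (Theorem 4.5).
* For every sufficiently large fixed $q$, approximation within $cq$ is NP-hard. This holds even for two-pin nets of unit weight (parallel nets allowed), $p=2$ and all $\lambda_v=1$ (Theorem 5.3).

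The algorithm solves a bounding-box version of the linear program of [6] and rounds it from the top down on a random quadtree, following [5, 17]. The usual analysis of such a rounding pays at every level of the tree. We add a trimming rule and a stopping rule, after which each net pays at only $O(q)$ levels. Trimming is a stable form of filtering [19]. Stopping is related to the use of the distance to the terminals in extension problems [4, 18]. Quadtree bounds that depend on support sizes appear for the earthmover distance in [2, 3].

The lower bound uses recursive substitution of edges and adds up one loss per length scale, as in the analysis of diamond graphs [12]. Its main feature is that each new scale needs only two more anchors per cell.

Section 2 collects notation and three basic lemmas. Section 3 gives the relaxation. The algorithm and its analysis are in Sect. 4, and the lower bound is in Sect. 5. Section 6 contains closing remarks.

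## 2 Notations and Basic Results

For a point of the plane, $|\cdot|$ denotes the $l_\infty$-norm, and $d(z,S)=\min_{a\in S}|z-a|$. The optimal value of (1.2) is $f^*$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Logarithms have base 2, and $t_+=\max\{t,0\}$.

For $m\in\mathbb R^4$ and $y\ge0$, define

$$\Pi_i(m,y)=(m_i-t)_+,\qquad\text{where } t \text{ is chosen so that }\sum_{i=1}^4(m_i-t)_+=y. \tag{2.1}$$

This is the Euclidean projection onto a simplex. It is also the maximizer in Nesterov's smoothing of a maximum with a quadratic prox-function. Unlike the entropy smoothing used in [7], it can have zero components, which we will need.

**Lemma 2.1** *Each $\Pi_i(m,y)$ is nondecreasing in $y$, and $|\Pi_i(m,y)-\Pi_i(m',y)|\le2\|m-m'\|_\infty$.*

*Proof* For $y=0$ all components vanish. For $y>0$ the number $t$ in (2.1) is unique. It decreases as $y$ grows, and it changes by at most $\|m-m'\|_\infty$ when $m$ is replaced by $m'$. ∎

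The next fact is standard.

**Lemma 2.2** *If $S$ has at most $q$ points, then $\lfloor\log|a-a'|\rfloor$ takes at most $2q$ values over distinct $a,a'\in S$.*

*Proof* Let $n_i$ be the largest size of a subset of $S$ with pairwise distances at least $2^i$. Suppose $2^i\le|a-a'|<2^{i+1}$, and take a subset attaining $n_{i+2}$. At most one of its points is at distance less than $2^i$ from $\{a,a'\}$. Removing that point and adding $a$ and $a'$ shows that $n_i\ge n_{i+2}+1$. Since $n_i$ is nonincreasing and lies between 1 and $q$, this happens for fewer than $q$ indices of each parity. ∎

A *triple system* is a list of $m$ ordered triples of Boolean variables, with repetitions allowed. An *incidence* $\iota$ consists of a triple $C(\iota)$ and a position $\kappa(\iota)\in\{1,2,3\}$. The variable in that position is $x(\iota)$. A *labeling* gives each triple a value $\alpha(C)\in\{1,2,3\}$ and each variable a value $\beta(x)\in\{0,1\}$. The incidence $\iota$ is *consistent* if

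$$\beta(x(\iota))=1\iff\alpha(C(\iota))=\kappa(\iota).$$

**Lemma 2.3** *There is a rational $\varepsilon\in(0,1]$ such that it is NP-hard to distinguish the following two kinds of triple systems:*

*(Y) some labeling makes all incidences consistent;*

*(N) every labeling leaves at least an $\varepsilon$ fraction of the incidences inconsistent.*

*Proof* By the PCP theorem [1], for some rational $\varepsilon_0>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses. We apply the standard reduction to one-in-three satisfiability (see [23]).

Replace a clause $l_1\vee l_2\vee l_3$ by seven triples, using new variables private to this clause. Four of them are $(t,g,g)$ and, for each variable $x$ of the clause, $(x,x',g)$. If each has exactly one true position, then $x'=\neg x$, so negated literals are available. The other three are $(\neg l_1,y_1,y_2)$, $(y_2,l_2,y_3)$ and $(y_3,y_4,\neg l_3)$. The new variables can be set so that all seven triples have exactly one true position if and only if the clause is true. Take $\varepsilon=\varepsilon_0/21$. ∎

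## 3 Objective Function and Its Relaxation

This section restricts the cells to a grid of polynomial size and then relaxes the problem to a linear program.

### 3.1 Discretizing the Objective Function

**Lemma 3.1** *One can construct in polynomial time a product grid $G\subseteq\Omega$ containing all anchors such that $\min_{z\in G^V}f(z)\le5f^*$. Its coordinates are integer multiples of a number $\tau=2^{-k}$, where $k\ge0$ is polynomially bounded.*

*Proof* Let $\lambda_*$ be the minimum of 1 and all positive $\lambda_v$. Choose $\tau$ so that $2\tau\sum_{\lambda_v<\infty}\lambda_v\le\lambda_*/9$. The horizontal coordinates of $G$ are $0$, $W$, and those numbers $a$ and $a\pm2^i\tau$ ($i\ge0$) that lie in $[0,W]$, where $a$ ranges over the horizontal coordinates of anchors. The vertical coordinates are defined in the same way.

Suppose first that $f(z)<\lambda_*/9$ for some $z$. Then each connected component of the hypergraph has diameter less than $1/9$. Each cell with $\lambda_v>0$ is within $1/3$ of one of its anchors. Anchors are integral, so these anchors coincide within a component. Moving the component to that anchor, or to any grid point if all its cells are free, gives cost zero on $G$.

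Otherwise $f^*\ge\lambda_*/9$. Take an optimal placement and one uniform $\theta\in(0,1)$. Round a coordinate $x$ between consecutive grid values $x^-<x^+$ up if $(x-x^-)/(x^+-x^-)>\theta$, and down otherwise. This map is monotone and preserves means, so it preserves the expected HPWL of every net. It fixes all anchors, and the rounded value $x'$ satisfies $|x'-a|\le\max\{\tau,2|x-a|\}$ for every anchor coordinate $a$. The expected cost is therefore at most $4f^*+\lambda_*/9\le5f^*$. ∎

In the rest of Sects. 3 and 4 we take $\tau$ as the unit of length. Thus $G\subseteq\mathbb Z^2$, and rectangles and squares are regarded as sets of lattice points. We will bound the wirelength and the penalties separately, so the change of unit does not affect the ratio.

### 3.2 Bounding Box Relaxation

Let $D(R)$ be the width plus the height of a rectangle $R$. The variables of the relaxation are:

* for each cell $v$, a probability distribution $\mu_v$ on $G$, supported on $S_v$ if $\lambda_v=\infty$;
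* for each net $e$, a probability distribution $\nu_e$ on the rectangles with corners in $G$;
* for each $v\in e$, a joint distribution of $(R,z)$ with marginals $\nu_e$ and $\mu_v$, supported on pairs with $z\in R$.

With $D_e=\mathbb E_{\nu_e}D(R)$, we minimize

$$\sum_e w_eD_e+\sum_{v:\lambda_v<\infty}\lambda_v\,\mathbb E_{\mu_v}\min_{a\in S_v}\|z-a\|_p^p. \tag{3.1}$$

This linear program has polynomial size, and its value is at most $5f^*$ by Lemma 3.1. Fix an optimal solution. When a net $e$ is fixed and $F_v$ is a number for each $v\in e$, we write $\operatorname{osc}F=\max_{v\in e}F_v-\min_{v\in e}F_v$.

**Lemma 3.2** *For every net $e$, every set $Q$ and every function $\varphi$ that is 1-Lipschitz for $|\cdot|$,*

$$\operatorname{osc}\mu(Q)\le\nu_e\{R: R\cap Q\ne\emptyset,\ R\not\subseteq Q\},\qquad \operatorname{osc}\mathbb E_\mu\varphi\le D_e .$$

*Proof* For each $v\in e$, the number $\mu_v(Q)$ lies between $\nu_e\{R\subseteq Q\}$ and $\nu_e\{R\cap Q\neq\emptyset\}$. Likewise, $\mathbb E_{\mu_v}\varphi$ lies between $\mathbb E_{\nu_e}\min_R\varphi$ and $\mathbb E_{\nu_e}\max_R\varphi$. ∎

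## 4 Algorithm

Let $L$ be the least integer with $2^{L-1}>W$. The *root* is the square $\{0,\dots,2^L-1\}^2-g$, where the shift $g$ is uniform in $\{0,\dots,2^{L-1}-1\}^2$. It contains $G$. Repeated division into four children gives a quadtree. A square of *level* $j$ has side $2^j$, and a square of level 0 is a single point.

**Trimming.** For each cell $v$, put $\pi_v(\text{root})=1$. If $Q$ has children $Q_1,\dots,Q_4$, put

$$\pi_v(Q_i)=\Pi_i\big((2\mu_v(Q_1),\dots,2\mu_v(Q_4)),\ \pi_v(Q)\big). \tag{4.1}$$

By induction, the number $t$ in (2.1) can always be taken nonnegative. Hence $\pi_v$ is a probability distribution with $\pi_v\le2\mu_v$.

Call $\sigma_v=\mu_v-\pi_v/2$ the *reserve*. It equals $1/2$ at the root, and $\sigma_v(Q_i)=\min\{\mu_v(Q_i),t/2\}$. A child $Q'$ with $\pi_v(Q')>0$ therefore has the largest reserve among the four children of $Q$. Since the reserve is additive and at most $\mu_v$, such a child satisfies

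$$\sigma_v(Q')\ge\sigma_v(Q)/4,\qquad \sigma_v(Q')\ge\sigma_v(Q)-\mu_v(Q\setminus Q'). \tag{4.2}$$

**Stopping.** Define

$$A_v=\min_{u\in V}\mathbb E_{\mu_v}d(z,S_u),\qquad b_{v,j}=\frac1{q2^j}\min_{u\in V}\mathbb E_{\mu_v}\big(d(z,S_u)-2^j\big)_+ . \tag{4.3}$$

The minima range over the anchor sets of all cells, so they depend on $v$ only through $\mu_v$. Lemma 3.2 then gives, on every net $e$,

$$\operatorname{osc}A\le D_e,\qquad \operatorname{osc}b_j\le D_e/(q2^j). \tag{4.4}$$

**Algorithm 1**

*Input:* an instance of (1.2).

*Initialization:* solve (3.1) and draw the shift. Give each square $Q$ independent uniform numbers $\xi_Q\in[1/2,1]$ and $\theta_Q\in[0,1)$, shared by all cells.

*Iterations:* for each cell $v$, start at the root and repeat the following at the current square $Q$, of level $j$.

1. If $j=0$ or $b_{v,j}/\mu_v(Q)\ge\xi_Q$, stop, and let $\zeta_v$ be the lower left point of $Q$.
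2. Otherwise divide $[0,1)$ into consecutive half-open intervals of lengths $\pi_v(Q_i)/\pi_v(Q)$, $i=1,\dots,4$. Move to the child whose interval contains $\theta_Q$.

*Output:* the projections of the points $\zeta_v$ onto $\Omega$.

Only the squares that are visited need to be generated, so the algorithm runs in polynomial time. The final projection increases no wirelength and no distance to an anchor. Given the shift, cell $v$ reaches $Q$ with probability at most $\pi_v(Q)$.

Put $M=2^{18q+3}$. Only $\log M$ will enter the ratio.

**Lemma 4.1** *Let $S$ be the anchor set of some cell, and suppose $\mathbb E_{\mu_v}d(z,S)\le a$. Then $d(\zeta_v,S)\le4Ma$. The level $j$ at which $v$ stops satisfies $2^j>A_v/(4q)$, and if $j\ge1$ it also satisfies $2^j<Ma$.*

*Proof* If $2^k\le A_v/(2q)$, then $b_{v,k}\ge(A_v-2^k)/(q2^k)\ge1$, so $v$ does not go below level $k$. Also $b_{v,L}=0$, so $v$ does not stop at the root. Hence $2^{j+1}>A_v/(2q)$.

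Let $j_0\ge0$ be the least integer with $r=2^{j_0}\ge Ma$. If $j_0>L$, the remaining claims hold because the root contains $S$ and $\zeta_v$. So assume $j_0\le L$, and let $U=\{z:d(z,S)<r\}$. The complement of $U$ has $\mu_v$-mass at most $1/M$, and $U$ meets at most $9q$ squares of level $j_0$.

Consider a square $Q$ of level $k\ge j_0$ with $\pi_v(Q)>0$. Each step on the path from the root to $Q$ discards three siblings. The discarded sets are disjoint unions of squares of level $j_0$, so at most $9q$ of them meet $U$. Use the first inequality of (4.2) at those steps and the second at all others. This gives

$$\mu_v(Q)\ge\sigma_v(Q)\ge\tfrac12\,4^{-9q}-\frac1M=\frac3M .$$

Since $b_{v,k}\le1/M$, the cell does not stop at $Q$ unless $k=0$. Thus a stop at a level $j\ge1$ has $j<j_0$, and so $2^j<Ma$.

Moreover, $v$ reaches a square of level $j_0$. This square has mass at least $3/M$, so it meets $U$. Therefore $d(\zeta_v,S)\le2(r-1)\le4Ma$. ∎

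**Lemma 4.2** *For every cell $v$, $\ \mathbb E\,d(\zeta_v,S_v)^p\lesssim q\,\mathbb E_{\mu_v}d(z,S_v)^p$.*

*Proof* Write $d(z)=d(z,S_v)$. Let $z^*$ be the point that $v$ would reach if it ignored all stops above level 0. Given the shift, $z^*$ has law $\pi_v\le2\mu_v$.

Suppose $v$ stops at level 0, or in a square of level $j$ on which $d\ge2^j$ everywhere. Then $d(\zeta_v)\le2d(z^*)$. These cases contribute at most $8\,\mathbb E_{\mu_v}d^p$.

At each level $j\ge1$ there are at most $9q$ other squares. A stop in one of them requires $\mu_v(Q)\le2b_{v,j}$, so it has probability at most $4b_{v,j}$. It gives $d(\zeta_v)\le2^{j+1}$. The contribution of level $j$ is therefore at most

$$36q\,b_{v,j}\,2^{(j+1)p}\le144\cdot2^{j(p-1)}\,\mathbb E_{\mu_v}(d-2^j)_+\le144\,\mathbb E_{\mu_v}d^p .$$

By Lemma 4.1 with $a=A_v$, only levels with $A_v/(4q)<2^j<MA_v$ contribute. There are $O(q)$ of them. ∎

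Now fix a net $e$ and a reference cell $v_0\in e$. Put

$$Z=\max_{u,v\in e}|\zeta_u-\zeta_v|,\qquad \delta_k=\nu_e\{D(R)>2^k\},\qquad y_k=D_e/2^k+q\delta_k .$$

**Lemma 4.3** *For every $i\ge0$, $\ \Pr[Z\ge2^i]\lesssim\sum_{k\ge i}(k-i+1)y_k$.*

*Proof* Call a square $Q$ of level $j$ *live* if $\mu_{v_0}(Q)>b_{v_0,j}$. The cell $v_0$ can move down only from live squares.

Let $S$ attain the minimum in the definition of $b_{v_0,j}$. At most $25q$ squares of level $j$ contain a point at distance less than $2^{j+1}$ from $S$. The other squares have total mass at most $q\,b_{v_0,j}$, so at most $q$ of them are live. Thus each level has at most $26q$ live squares.

Let $\mathcal F_j$ be the set of squares of level $j$ whose proper ancestors are all live. It has at most $104q$ members. Define

$$\Phi_j=\sum_{Q\in\mathcal F_j}\operatorname{osc}\mu(Q),\qquad\Psi_j=\sum_{Q\in\mathcal F_j}\operatorname{osc}\pi(Q).$$

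A rectangle with $D(R)\le2^j$ meets at most four squares of level $j$. It meets more than one with probability at most $D(R)/2^j$ over the shift. Lemma 3.2 therefore gives

$$\mathbb E\,\Phi_j\le4D_e/2^j+104q\,\delta_j\lesssim y_j. \tag{4.5}$$

Next let $Q$ have children $Q_1,\dots,Q_4$. Put $m=(2\mu_{v_0}(Q_l))_{l}$ and $\Delta=\max_l\operatorname{osc}\mu(Q_l)$. By Lemma 2.1, every $v\in e$ satisfies

$$\Pi_l\big(m,\min_{u\in e}\pi_u(Q)\big)-4\Delta\le\pi_v(Q_l)\le\Pi_l\big(m,\max_{u\in e}\pi_u(Q)\big)+4\Delta .$$

Summing over $l$ gives $\sum_l\operatorname{osc}\pi(Q_l)\le\operatorname{osc}\pi(Q)+32\Delta$. Hence $\Psi_{j-1}\le\Psi_j+32\Phi_{j-1}$. As $\Psi_L=0$, we obtain

$$\mathbb E\,\Psi_j\lesssim\sum_{k\ge j}y_k. \tag{4.6}$$

Say that $e$ *splits* at a square $Q$ of level $j\ge1$ if all its cells reach $Q$ but do not all act alike there. This requires $Q\in\mathcal F_j$. Fix the shift. All cells reach $Q$ with probability at most $\min_v\pi_v(Q)$, independently of $\xi_Q$ and $\theta_Q$. We may assume that this minimum is positive. There are two kinds of split.

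In the first kind, some cells stop and others do not. Both partial derivatives of $\min\{1,b/\mu\}$ are at most $1/\mu$ in absolute value. So this kind has probability at most

$$2\min_v\mu_v(Q)\cdot2\operatorname{osc}\min\{1,b_j/\mu(Q)\}\le4\big(\operatorname{osc}b_j+\operatorname{osc}\mu(Q)\big).$$

In the second kind, no cell stops, and two cells choose different children. Then $Q$ is live, and $\theta_Q$ lies in the range of one of the three breakpoints $\sum_{l\le k}\pi_v(Q_l)/\pi_v(Q)$ as $v$ varies. The numerator and the denominator each have oscillation at most $\sum_l\operatorname{osc}\pi(Q_l)$, and their ratio is at most 1. Each range thus has length at most $2\sum_l\operatorname{osc}\pi(Q_l)/\min_v\pi_v(Q)$. So this kind has probability at most $6\sum_l\operatorname{osc}\pi(Q_l)$.

Sum over $Q$ and average over the shift. By (4.4)–(4.6), the probability of a split at level $j$ is $\lesssim\sum_{k\ge j-1}y_k$. If there is no split above level $i$, the cells either stop together or reach the same square of level $i$, and then $Z<2^i$. Summing over $j>i$ proves the lemma. ∎

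**Lemma 4.4** *We have $\mathbb EZ\lesssim qD_e$.*

*Proof* Let $S$ attain the minimum in the definition of $A_{v_0}$, and put $a=A_{v_0}+D_e$. By Lemma 3.2, Lemma 4.1 applies to every $v\in e$ with this $S$ and this $a$. We consider three ranges of $Z$.

The range $0<Z\le a/(12q)$ contributes at most $D_e$. This is clear if $A_{v_0}\le2D_e$. Otherwise (4.4) gives $A_v\ge a/3$ for all $v\in e$. Then every cell stops in a square of side greater than $a/(12q)$. The coordinates of the points $\zeta_v$ differ by multiples of the smallest such side, so this range does not occur.

In the range $a/(12q)<Z\le16Ma$, the integer $\lfloor\log Z\rfloor$ has $O(q)$ possible values.

If $Z>16Ma$, then every $\zeta_v$ is within $Z/4$ of $S$. So $Z$ is within a factor 2 of a distance between two points of $S$. By Lemma 2.2, $\lfloor\log Z\rfloor$ has at most $6q$ possible values in this range.

Let $I$ be the set of nonnegative values allowed in the last two ranges. It has $O(q)$ elements and does not depend on the random choices. Since $Z$ is an integer, Lemma 4.3 gives

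$$\mathbb EZ\le D_e+\sum_{i\in I}2^{i+1}\Pr[Z\ge2^i]\lesssim qD_e+q\sum_{k\ge0}\delta_k\sum_{i\le k}(k-i+1)2^i\lesssim qD_e+q\sum_{k\ge0}2^k\delta_k .$$

Finally, $\sum_k2^k\delta_k=\mathbb E_{\nu_e}\sum_{2^k<D(R)}2^k\le2D_e$. ∎

**Theorem 4.5** *For every instance of (1.2), Algorithm 1 runs in polynomial time and returns a placement $z$ with $\mathbb Ef(z)\le Cq\,f^*$, where $C$ is an absolute constant.*

*Proof* The HPWL of a net is at most $2Z$, and $|x|^p\le\|x\|_p^p\le2|x|^p$. By Lemmas 4.2 and 4.4, the expected value of each term of $f$ is $O(q)$ times the corresponding term of (3.1). A cell with $\lambda_v=\infty$ is placed on one of its anchors, by Lemma 4.1 with $a=0$. The value of (3.1) is at most $5f^*$. ∎

## 5 Optimality of the Ratio

Fix a triple system with $m$ triples and an integer $T\ge1$. We build an instance with two-pin nets and at most $2T+1$ anchors per cell. Until Theorem 5.3, cells must occupy their anchors, weights may be rational, and coordinates may be negative. The *length* of a net is its HPWL.

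The instance tests the triple system at $T$ length scales. In case (N), each test forces long nets at its own scale, and these costs add up. In case (Y), the tests use almost the same short nets, so their cost is paid only once.

### 5.1 Construction

Put $B=\lceil100T^2/\varepsilon\rceil$ and

$$h_i=B^{4(T-i)},\qquad s_i=Bh_i,\qquad\ell_i=B^3h_i\qquad(0\le i\le T).$$

For $\kappa,b\in\{1,2,3\}$ and $0\le t\le2$, let

$$\gamma_b^\kappa(t)=\big((b-2)\min\{1,2-t\},\ \mathbf 1[b=\kappa]\min\{1,t\}\big).$$

These three points start at positions that do not depend on $\kappa$. Point $\kappa$ ends at $(0,1)$ and the other two end at $(0,0)$. At all times,

$$|\gamma^\kappa_\kappa(t)-\gamma_b^\kappa(t)|\ge1\qquad(b\ne\kappa). \tag{5.1}$$

All velocities lie in $\mathcal D=\{(0,0),(0,1),(1,0),(-1,0)\}$.

A *draw at depth $i$* consists of the following independent uniform choices:

* an incidence $\iota$ and a time $r\in\{0,\dots,2B^2-1\}$;
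* an offset $o\in h_i\{0,\dots,B^4-1\}^2$;
* noise vectors $u_b\in h_i\big(\{0,\dots,B^2-1\}^2+(0,2bB^2)\big)$ for $b=1,2,3$.

For $0\le n\le2B^2$, put $\omega_b(n)=o+\ell_i\gamma_b^{\kappa(\iota)}(n/B^2)+u_b$. Then

$$|u_b|\le7\ell_i/B,\qquad|\omega_b(n)|\le2h_{i-1},\qquad|\omega_b(n)-\omega_{b'}(n)|\ge B^2h_i\quad(b\ne b'). \tag{5.2}$$

The last bound follows from (5.1) if $\kappa(\iota)\in\{b,b'\}$, and from the vertical spacing of the noise otherwise.

**Cells.** A *record* $[\iota,a,z]$ consists of an incidence, an index $a\in\{1,2,3\}$, and the two indexed points $z_b$ with $b\neq a$. These two points are called *parked*. The point $z_a$ is not part of the record. A *context* $K$ is a sequence of records. For a context with $i-1$ records, $1\le i\le T$, there are three kinds of cells of depth $i$:

* inner cells $(K,\iota,z)$, where $z=(z_1,z_2,z_3)$;
* triple cells $(K,C,z)$, where $z=(z_1,z_2,z_3)$;
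* variable cells $(K,x,z)$, where $z=(z_0,z_1)$.

The anchors of a cell are the parked points of $K$ and the points of $z$. There are at most $2T+1$ of them. Cells with the same description are the same cell.

**Random descent.** Let $g_0=0$, and let $K_0$ be empty. For $i=1,\dots,T$, take an independent draw $(\iota_i,r_i,o_i,u_i)$ at depth $i$ and an independent uniform index $a_i$. Put

$$z_{i,b}(n)=g_{i-1}+\omega_{i,b}(n),\qquad g_i=z_{i,a_i}(r_i),\qquad K_i=K_{i-1}[\iota_i,a_i,z_i(r_i)].$$

Define the random cells

$$v_i=(K_{i-1},\iota_i,z_i(r_i)),\qquad c_i=(K_{i-1},C(\iota_i),z_i(0)),$$

$$x_i=\big(K_{i-1},\,x(\iota_i),\,(g_{i-1}+o_i,\ g_{i-1}+o_i+(0,\ell_i))\big).$$

A point parked at depth $k\le i$ is at distance at least $B^2h_k$ from $g_k$, and $|g_i-g_k|\le4h_k$. Hence

$$\text{every parked point of }K_i\text{ is at distance at least }B^2h_i/2\text{ from }g_i. \tag{5.3}$$

**Moves.** A *move of depth $i$* is given by an inner cell $(K,\iota,z)$ of depth $i$, an index $a$ and a direction $d\in\mathcal D$. Its target is the cell obtained by replacing $z_a$ with $z_a+s_id$. Each move is routed along a random walk from its start to its target.

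If $i=T$, the walk is a single step, called a *unit step*. If $i<T$, take a fresh draw $(\iota',r',o',u')$ at depth $i+1$ and proceed as follows.

1. Step to the cell $(K[\iota,a,z],\iota',z')$, where $z'_b=z_a+\omega'_b(r')$.
2. Perform $B^4$ rounds. Each round consists of three moves of depth $i+1$ in direction $d$, with indices $1,2,3$ in this order. These moves are routed recursively.
3. Step to the target.

The rounds translate all three points of $z'$ by $B^4s_{i+1}d=s_id$. The first and last steps are called the *links* of the move.

**Tests.** For $1\le j\le T$, the random walk $P_j$ starts at $c_j$ and steps to $(K_{j-1},\iota_j,z_j(0))$. In round $n=0,\dots,2B^2-1$, it changes $z_j(n)$ into $z_j(n+1)$ by three routed moves of depth $j$, with indices $1,2,3$. It then steps to $x_j$.

**Weights.** For an unordered pair $e$ of distinct cells, let

$$w_0(e)=\sum_{i=1}^{T-1}\frac{3^i}{Th_i}\Big(\Pr[e=\{v_i,v_{i+1}\}]+\Pr[e=\{v_i,c_{i+1}\}]\Big),$$

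$$w_j(e)=\frac{3^{j-1}}{\ell_j}\,\mathbb E[\text{number of steps of }P_j\text{ along }e],\qquad w_e=w_0(e)+\max_{1\le j\le T}w_j(e). \tag{5.4}$$

The instance consists of the pairs of positive weight and their cells.

Each step is determined by its kind, by $j$, and by at most $T$ draws, indices and round numbers. Hence the instance can be listed in time $(mB)^{O(T)}$. The weights have a common denominator $\Delta_0\le(mB)^{O(T)}$, and their numerators are also at most $(mB)^{O(T)}$.

### 5.2 Consistent Systems

**Lemma 5.1** *In case (Y), some placement has wirelength at most 16.*

*Proof* Let $(\alpha,\beta)$ make all incidences consistent, and write $\alpha(\iota)=\alpha(C(\iota))$. Call a record $[\iota,a,z]$ *correct* if $a=\alpha(\iota)$, and a context correct if all its records are.

If the context of a cell is not correct, take its first incorrect record $[\iota,a,z]$ and place the cell at the parked point $z_{\alpha(\iota)}$. If the context is correct, place an inner, triple or variable cell at $z_{\alpha(\iota)}$, $z_{\alpha(C)}$ or $z_{\beta(x)}$, respectively.

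*The weights $w_0$.* The nets $\{v_i,v_{i+1}\}$ and $\{v_i,c_{i+1}\}$ have length zero unless $K_i$ is correct. That event has probability $3^{-i}$, and the lengths are then at most $4h_i$ by (5.2). The total cost is at most 8.

*Steps other than unit steps.* For these we bound the maximum in (5.4) by the sum over $j$. The first step of $P_j$ has length zero. The last has length zero unless $K_{j-1}$ is correct, in which case its length is at most $14\ell_j/B$, because $\iota_j$ is consistent. So it costs at most $14/B$.

Let $j\le i<T$. For each sequence of indices at depths $j,\dots,i$, the walk $P_j$ contains $2\ell_j/s_i$ moves of depth $i$. The two links of such a move have length zero unless the extended context $K[\iota,a,z]$ is correct. In that case each has length at most $4h_i$. The incidences in this context are independent and uniform. So the probabilities of being correct, summed over the index sequences, total $3^{-(j-1)}$. These links therefore cost at most

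$$\frac{3^{j-1}}{\ell_j}\cdot3^{-(j-1)}\cdot\frac{2\ell_j}{s_i}\cdot8h_i=\frac{16}B .$$

Over all $i$ and $j$, the steps other than unit steps cost at most $16T^2/B\le1$.

*Unit steps.* Fix sequences $\boldsymbol\iota=(\iota_1,\dots,\iota_T)$ and $\mathbf a=(a_1,\dots,a_T)$. Let $\rho$ be the law of $v_T$ in the random descent, conditioned on these sequences.

The walk $P_j$ has $2\ell_j/s_T$ unit steps with indices $a_j,\dots,a_T$. They are numbered by a round $r_j$ of the test and rounds $t_{j+1},\dots,t_T\in\{0,\dots,B^4-1\}$ of the nested moves. Choose one of them uniformly. Condition on its incidences being $\boldsymbol\iota$ and on the first $j-1$ indices being those of $\mathbf a$. Let $\rho_j$ be the resulting law of its starting cell. We claim that the total variation distance satisfies

$$d_{\mathrm{TV}}(\rho_j,\rho)\le3T/B. \tag{5.5}$$

Let $(r_i,o_i,u_i)_{i\le T}$ be the parameters leading to the chosen step. They are independent and uniform. The starting cell is obtained from them as in the random descent, with two changes:

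* at each depth $i>j$, all three points have been translated by $t_is_id$, where $d$ is the direction of the step;
* at each depth $i\ge j$, every point $b<a_i$ has already made its move in the current round, which adds a vector $\eta_{i,b}\in s_i\mathcal D$.

Put $\eta_{i,b}=0$ for $b>a_i$. For $i>j$, reduce modulo $h_{i-1}$ to write

$$o_i+t_is_id=o_i'+k_{i-1},\qquad o_i'\in h_i\{0,\dots,B^4-1\}^2,\quad k_{i-1}\in h_{i-1}\mathbb Z^2 .$$

The vector $k_{i-1}$ is parallel to an axis, and $|k_{i-1}|\le s_{i-1}$. Put $k_T=0$. For $i\ge j$, define

$$u'_{i,a_i}=u_{i,a_i}+k_i,\qquad u'_{i,b}=u_{i,b}+\eta_{i,b}\quad(b\ne a_i),$$

and leave all other parameters unchanged.

By induction on $i\ge j$, the descent with parameters $(r,o',u')$ has the same parked points at depth $i$ as the chosen step. Its point $g_i$ is displaced by $k_i$, but this point is not recorded, and the displacement is cancelled by $o'_{i+1}$. Since $k_T=0$, this descent ends exactly at the starting cell of the step.

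Given the times $r_i$ and rounds $t_i$, the direction $d$ is fixed and $o\mapsto o'$ is a bijection. Given also $o$, each of the $3T$ noise vectors is shifted along an axis by a fixed amount of at most $B$ lattice units, within a box of side $B^2$. Thus the law of $(r,o',u')$ is within $3T/B$ of uniform. This proves (5.5).

A unit step has length zero unless $d\ne0$ and $a_i=\alpha(\iota_i)$ for all $i$. In that case its length is $s_T$. The unit step with starting cell $v$, index $a_T$ and direction $d$ contributes at most $(2/s_T)(3m)^{-T}\rho_j(v)$ to $w_j$. By (5.5),

$$\sum_v\max_j\rho_j(v)\le1+\sum_j\sum_v(\rho_j(v)-\rho(v))_+\le1+3T^2/B .$$

Sum over the $(3m)^T$ sequences $\boldsymbol\iota$ and the three nonzero directions. The unit steps cost at most $6(1+3T^2/B)\le7$. The total is at most $8+1+7=16$. ∎

### 5.3 Inconsistent Systems

**Lemma 5.2** *In case (N), every placement has wirelength at least $\varepsilon T/16$.*

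*Proof* Fix a placement. We may assume that its wirelength is at most $T$. Let $\mathcal G_i$ be the event that $v_i$ is placed at $g_i$, and let $\mathcal G_0$ be the certain event. Put $\vartheta=2T^2/B^2$, so that $\vartheta\le\varepsilon/(4T)$.

Suppose $1\le i<T$, the event $\mathcal G_i$ holds, and $v_{i+1}$ is placed at a parked point. By (5.3), the net $\{v_i,v_{i+1}\}$ then has length at least $B^2h_i/2$. The definition of $w_0$ gives

$$\Pr[\mathcal G_i\text{ and }v_{i+1}\text{ is at a parked point}]\le\vartheta\,3^{-i}. \tag{5.6}$$

The same bound holds for $c_{i+1}$. Both bounds are trivial for $i=0$.

The index $a_{i+1}$ is uniform and independent of $v_{i+1}$. So (5.6) gives $\Pr[\mathcal G_{i+1}]\ge(\Pr[\mathcal G_i]-\vartheta3^{-i})/3$, and hence

$$\Pr[\mathcal G_i]\ge(1-i\vartheta)3^{-i}\ge\tfrac12\,3^{-i}. \tag{5.7}$$

Fix $j$. Condition on the descent through depth $j-1$ and on $o_j,u_j$. Then $c_j$ depends only on the triple $C(\iota_j)$, and $x_j$ depends only on the variable $x(\iota_j)$. The indices of the anchors occupied by these cells define a labeling $(\alpha,\beta)$; a cell at a parked point receives an arbitrary label. The incidence $\iota_j$ is still uniform, so it is inconsistent with probability at least $\varepsilon$. By (5.6) and (5.7), with probability at least

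$$(\varepsilon/2-\vartheta)\,3^{-(j-1)}\ge(\varepsilon/4)\,3^{-(j-1)},$$

the incidence $\iota_j$ is inconsistent and $c_j$ is not at a parked point. We show that in this event $P_j$ has a step of length at least $\ell_j/2$.

Put $\kappa=\kappa(\iota_j)$ and $\Gamma_b(n)=g_{j-1}+o_j+\ell_j\gamma_b^\kappa(n/B^2)$. All new anchors that occur while a move of depth $i$ is routed lie within $2s_i$ of the starting position of the moving point. This follows by downward induction on $i$, since $2h_i+s_i+2s_{i+1}\le2s_i$.

Give each position along $P_j$ the number $n$ of its round, with $n=0$ at the start and $n=2B^2$ at $x_j$. Consecutive numbers differ by at most one. By (5.2), every anchor of a cell numbered $n$ is either parked in $K_{j-1}$ or within $7\ell_j/B+2s_j\le\ell_j/8$ of some $\Gamma_b(n)$. So each cell on the walk is placed in one of three ways:

1. at a parked point of $K_{j-1}$;
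2. within $\ell_j/8$ of $\Gamma_\kappa(n)$;
3. within $\ell_j/8$ of $\Gamma_b(n)$ for some $b\ne\kappa$.

By (5.1), a step between types 2 and 3 has length at least $\ell_j-s_j-\ell_j/4\ge\ell_j/2$. Points of types 2 and 3 lie within $2h_{j-1}$ of $g_{j-1}$. So by (5.3), a step between type 1 and another type also has length at least $\ell_j/2$.

The cell $c_j$ has type 2 if $\alpha(C(\iota_j))=\kappa$, and type 3 otherwise. If $x_j$ had the same type, then $\iota_j$ would be consistent. Hence the type changes somewhere, and the required step exists.

Since $w_e\ge w_j(e)$, the nets of length at least $\ell_j/2$ have total weight at least $\varepsilon/(4\ell_j)$. The numbers $\ell_j$ decrease by factors of at least 2, so every length $\ell$ satisfies $\ell\ge\sum_{j:\ell_j/2\le\ell}\ell_j/4$. The wirelength is therefore at least

$$\sum_{j=1}^T\frac{\ell_j}4\cdot\frac{\varepsilon}{4\ell_j}=\frac{\varepsilon T}{16}. \qquad ∎$$

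**Theorem 5.3** *There is an absolute constant $c>0$ such that, for every fixed $q\ge1/c$, it is NP-hard to approximate (1.2) within the factor $cq$. This holds for two-pin nets of unit weight, with parallel nets allowed and a common value $\lambda_v=\lambda$, in each of the following cases:*

*(a) $\lambda=\infty$;*

*(b) $p=1$, and $\lambda$ is finite and part of the input;*

*(c) $p=2$ and $\lambda=1$.*

*Proof* For $q\ge3$, take $T=\lfloor(q-1)/2\rfloor\ge q/4$. The construction has polynomial size. Translate all anchors into the positive quadrant, and replace each net $e$ by $\Delta_0w_e$ parallel nets of unit weight. Let the resulting instance have $n$ cells and $F$ nets.

For $\lambda=\infty$, Lemmas 5.1 and 5.2 give $f^*\le16\Delta_0$ in case (Y) and $f^*\ge\varepsilon T\Delta_0/16$ in case (N).

Now take $\lambda=\lambda_0=\lceil16nF^2/\varepsilon\rceil$. The upper bound in case (Y) is unchanged. In case (N), take any placement and move each cell $v$ to the anchor that attains its penalty. If the cell moves by $l_1$-distance $t_v$, the wirelength grows by at most $Ft_v$.

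For $p=1$, this increase is at most the penalty $\lambda_0t_v$. For $p=2$, the penalty is at least $\lambda_0t_v^2/2$, and $Ft_v\le\lambda_0t_v^2/2+F^2/(2\lambda_0)$. In both cases,

$$f^*\ge\frac{\varepsilon T\Delta_0}{16}-\frac{nF^2}{2\lambda_0}\ge\frac{\varepsilon T\Delta_0}{32}.$$

For $p=2$, multiplying all coordinates by $\lambda_0$ and setting $\lambda=1$ multiplies the objective by $\lambda_0$. This gives (c).

In all three cases, the ratio between the two bounds is at least $\varepsilon T/512\ge\varepsilon q/2048$. The theorem follows from Lemma 2.3 with $c=\varepsilon/4096$. ∎

A randomized polynomial-time algorithm with expected ratio $cq/2$ would, by Markov's inequality, distinguish (Y) from (N) with one-sided error. So Theorem 4.5 is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$.

## 6 Concluding Remarks

After Algorithm 1, one may fix the nearest anchor of each cell and solve the remaining convex problem. This can only lower the cost, and in the setting of (1.1) it can be done by the method of [7].

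The reduction has size $(mq)^{O(q)}$, so the lower bound is consistent with the logarithmic ratio of [10, 17] for two-pin nets. Both theorems concern the anchored subproblem and give no ratio for placement with non-overlap constraints. We have not optimized the constants or run experiments. A fast first-order solver for the relaxation (3.1) is the main step needed for practical use.

## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**(3), 501–555 (1998)

[2] Backurs, A., Dong, Y., Indyk, P., Razenshteyn, I., Wagner, T.: Scalable nearest neighbor search for optimal transport. In: International Conference on Machine Learning (2020)

[3] Backurs, A., Indyk, P.: Better embeddings for planar earth-mover distance over sparse sets. In: Symposium on Computational Geometry (2014)

[4] Călinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. **34**(2), 358–372 (2004)

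[5] Charikar, M.: Similarity estimation techniques from rounding algorithms. In: Symposium on Theory of Computing (2002)

[6] Chekuri, C., Khanna, S., Naor, J., Zosin, L.: A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J. Discrete Math. **18**(3), 608–625 (2004)

[7] Chen, J.-L., Cui, Y., Zhu, W.-X.: Nesterov's smoothing and excessive gap methods for an optimization problem in VLSI placement. J. Oper. Res. Soc. China **2** (2014)

[8] Chen, Q., Zhu, W.: Almost tight hardness of approximation for 0-extension. arXiv:2611.33928 (2026)

[9] Chuzhoy, J., Naor, J.: The hardness of metric labeling. SIAM J. Comput. **36**(5), 1376–1386 (2007)

[10] Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. **69**(3), 485–497 (2004)

[11] Gartland, C., Ostrovskii, M., Rabani, Y., Young, R.: $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434 (2026)

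[12] Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica **24**(2), 233–269 (2004)

[13] Gupta, A., Sidiropoulos, A.: Minimum $d$-dimensional arrangement with fixed points. arXiv:1307.6627 (2013)

[14] Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**(10), 1333–1336 (2003)

[15] Kim, M.C., Lee, D.J., Markov, I.L.: SimPL: an effective placement algorithm. IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. **31**(1), 50–60 (2012)

[16] Kim, M.C., Markov, I.L.: ComPLx: a competitive primal-dual Lagrange optimization for global placement. In: Design Automation Conference, pp. 747–752 (2012)

[17] Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM **49**(5), 616–639 (2002)

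[18] Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Invent. Math. **160**, 59–95 (2005)

[19] Lin, J.-H., Vitter, J.S.: $\epsilon$-approximations with minimum packing constraint violation. In: Symposium on Theory of Computing (1992)

[20] Manokaran, R., Naor, J., Raghavendra, P., Schwartz, R.: SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In: Symposium on Theory of Computing (2008)

[21] Mirzakhani, M., Vondrák, J.: Sperner's colorings, hypergraph labeling problems and fair division. In: Symposium on Discrete Algorithms (2015)

[22] Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**(1), 127–152 (2005)

[23] Schaefer, T.J.: The complexity of satisfiability problems. In: Symposium on Theory of Computing (1978)
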